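# Multilevel Quasi-Monte Carlo Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a multilevel gradient estimator for variational inference that turns faster numerical integration into faster nonconvex optimization. Suppose that $N$ evaluations estimate gradients and gradient differences with error of order $N^{-r}$. The weighted average squared gradient norm then reaches $\varepsilon^2$ at cost $O(\varepsilon^{-1-1/r})$ for $1/2\le r<1$. For $r\ge1$ the cost is $O(\varepsilon^{-2})$, as for noiseless gradient descent, with an extra logarithmic factor at $r=1$. We prove matching lower bounds up to that factor. For every $r>1/2$ this improves on $\varepsilon^{-3}$, the optimal cost of variance reduction with independent samples. For Gaussian families with bounded parameters, the same method costs only $\tilde O(\varepsilon^{-\max(1,1/r)})$. For these families we also determine the minimax squared gradient norm: it is $\Theta(B^{-1-2s/d})$ after $B$ evaluations of a target of smoothness $s$ in dimension $d$.

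## 1. Introduction

Variational inference (VI) approximates a posterior by minimizing a free energy. Its gradient is an integral, so the cost of VI depends on how that integral is estimated along the optimization path.

Fujisawa and Sato (2021) proposed Multilevel Monte Carlo variational inference (MLMCVI), which updates the previous gradient estimate by an estimated difference. Their main result, Theorem 3, bounds the weighted average squared gradient norm for Monte Carlo (MC), randomized quasi-Monte Carlo (RQMC) and multilevel estimators. All three bounds are of order $1/A_T$, where $A_T$ is the sum of the learning rates. Their Robbins–Monro condition forces $A_T=O(\sqrt T)$, so the bounds give no cost better than $\varepsilon^{-4}$. They suggest combining the multilevel estimator with RQMC but do not analyze this.

The best general cost is $\varepsilon^{-3}$ (Fang et al., 2018), and it is optimal for independent samples (Arjevani et al., 2023). In VI, however, the algorithm chooses its integration points. We determine how much this freedom is worth.

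- We construct a dyadic multilevel estimator and bound its weighted average gradient norm. With RQMC variance $N^{-2}$, the cost is $\tilde O(\varepsilon^{-2})$ (Theorem 1).
- We prove that this cost is optimal for every integration order, apart from one logarithmic factor (Theorem 2).
- We verify the hypotheses from conditions on the target. For Gaussian families with bounded scales, a Lipschitz gradient already gives an exponent below 3 in every dimension (Corollary 1).
- For Gaussian families with bounded parameters, we go below $\varepsilon^{-2}$ and find the exact minimax rate (Theorems 3 and 4).

Section 2 gives background, Section 3 derives the method, Section 4 states the guarantees, and Section 5 concludes. Proofs are in the appendices.

## 2. Background

### 2.1 Variational Inference

Let $V:\mathbb R^d\to\mathbb R$ be the negative log joint density. Let $q_\lambda$ be the law of $m+C\xi$, where $\xi$ has a fixed distribution and $C$ is diagonal or lower triangular with positive diagonal. The free entries form the parameter $\lambda=(m,C)\in\mathbb R^p$. Up to a constant, the free energy is
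$$F(\lambda)=\mathbb E\,V(m+C\xi)-\log\det C .$$

We minimize $F$ over a closed convex set $\Lambda$ and measure stationarity by
$$G(\lambda)=\operatorname{dist}\big(-\nabla F(\lambda),\mathcal N_\Lambda(\lambda)\big),$$
where $\mathcal N_\Lambda$ is the normal cone. At interior points, $G=|\nabla F|$.

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz on $\Lambda$, and $F(\lambda_0)-\inf_\Lambda F\le\Delta$.

### 2.2 Gradient Estimators

**Assumption 2 (Integration order $r\ge1/2$).** For every $N\ge1$ and $\lambda,\lambda'\in\Lambda$, a call of cost $N$ returns, using fresh randomness, either of the following:

- an unbiased estimate $\hat g_N(\lambda)$ of $\nabla F(\lambda)$, with mean squared error at most $\sigma^2N^{-2r}$;
- an unbiased estimate $\hat g_N(\lambda,\lambda')$ of $\nabla F(\lambda)-\nabla F(\lambda')$, with mean squared error at most $L^2|\lambda-\lambda'|^2N^{-2r}$.

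The case $r=1/2$ is the usual hypothesis of variance reduction. For RQMC, Fujisawa and Sato use the first bound with $r=1$. We require the same order for differences, and the next proposition shows that both bounds can be met.

For an integer $s\ge2$, let $\mathcal V_{s,\beta}$ be the set of $V$ whose derivatives of orders $1,\dots,s-1$ are $\beta$-Lipschitz.

**Proposition 1 (Orders above one half).** Suppose that on $\Lambda$ the entries of $C$ are bounded and its diagonal is bounded away from zero. The mean may be unbounded.

(a) Let $\xi\sim N(0,I)$ and $V\in\mathcal V_{s,\beta}$. Then Assumption 2 holds with $r=\frac12+\frac sd$. The constants depend only on $d,s,\beta$ and the scale bounds.

(b) Let $C$ be diagonal, and let $\xi_i=\Gamma(U_i)$ be centered, with $U$ uniform on $[0,1]^d$ and $\Gamma$ Lipschitz. A truncated Gaussian is an example. Let $V\in\mathcal V_{3,\beta}$ be a sum of $C^1$ terms, each involving at most $k\le d$ coordinates. The terms need not be known. Then Assumption 2 holds with
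$$r=\tfrac12+\tfrac1k,\qquad \sigma=O(d^2),\qquad L=O(d^{3/2}).$$
The implied constants depend only on $\beta$, $\Gamma$ and the scale bounds.

In both cases $\nabla F$ is $L$-Lipschitz, and a call of cost $N$ uses $O(N)$ evaluations of $(V,\nabla V)$.

*Proof.* See Appendix A.

### 2.3 Multilevel Monte Carlo Variational Inference

MLMCVI sums estimated differences between consecutive iterates and never discards an old error. For this reason the multilevel case of its Theorem 3 does not hold as stated. Its proof treats the estimator as conditionally unbiased.

To see the failure, take $d=1$, $V(z)=z^2/2$, a centered base of unit variance, and bounded scales $c_t$. If $\bar\xi_t$ is the mean of batch $t$, the estimate of $\partial_mF=m_t$ is
$$m_t+c_0\bar\xi_0+\sum_{u=1}^t(c_u-c_{u-1})\bar\xi_u .$$
Under Robbins–Monro learning rates, $\mathbb E[m_t\mid\bar\xi_0]\to-c_0\bar\xi_0$. Hence $\liminf\mathbb E m_t^2\ge c_0^2/N_0$, where $N_0$ is the first batch size, and the weighted average does not tend to zero. We use their idea of recycling past gradients, but none of their bounds.

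### 2.4 Other Related Studies

**Variance reduction.** The recursion in MLMCVI is that of SARAH (Nguyen et al., 2017). SPIDER (Fang et al., 2018) and, up to logarithms, STORM (Cutkosky and Orabona, 2019) attain $\varepsilon^{-3}$. Global gradient domination permits better rates (Fatkhullin et al., 2022), but independent samples cost $\Omega(\varepsilon^{-2})$ even for convex problems (Foster et al., 2019).

Nested and binary-tree estimators appear, with independent samples, in Zhou et al. (2018), Asi et al. (2021) and Arora et al. (2023). We borrow the tree, and our descent step follows the usual proximal analysis (Pham et al., 2020).

**RQMC and VI.** Buchholz et al. (2018) and Liu and Owen (2021) use RQMC separately at each iterate. Multilevel QMC over discretization levels is studied by Giles and Waterhouse (2009) and, for gradients, by Guth and Van Barel (2021). The Gaussian VI bounds of Domke et al. (2023) and Kim et al. (2026) assume log-concavity, which we do not.

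| Method | Cost for squared gradient norm $\varepsilon^2$ |
|---|---|
| Fujisawa and Sato, as stated | no better than $\varepsilon^{-4}$ |
| Order-$r$ rule at each iterate, tuned batch | $\varepsilon^{-2-1/r}$ |
| SPIDER | $\varepsilon^{-3}$ |
| **Theorem 1**, $r<1$ | $\varepsilon^{-1-1/r}$ |
| **Theorem 1**, $r=1$ | $\varepsilon^{-2}\log^{3/2}(1/\varepsilon)$ |
| **Theorem 1**, $r>1$ | $\varepsilon^{-2}$ |
| **Theorem 3**, Gaussian, bounded parameters | $\tilde O(\varepsilon^{-\max(1,1/r)})$ |
| **Theorem 4**, same family, smoothness $s$ | $\Theta(\varepsilon^{-2d/(d+2s)})$ |

## 3. Dyadic Multilevel Variational Inference

### 3.1 Key Idea

When $r>1/2$, one rule with $2N$ points has a smaller error bound than the average of two rules with $N$ points. It therefore pays to replace many short differences by one long difference, estimated with a large rule. We do this at every dyadic time scale.

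### 3.2 Derivation

Fix $n=2^J$ with $J\ge1$, and divide time into blocks of $n$ iterations. The *level* $j(t)$ is the largest $j\le J$ such that $2^j$ divides $t$. In particular, $j(0)=J$.

**Algorithm 1.** Given $\lambda_0\in\Lambda$, learning rates $\alpha_t$ and sample sizes $N_0,\dots,N_J$, repeat for $t=0,1,\dots$, with $j=j(t)$:

1. If $j=J$, set $v_t=\hat g_{N_J}(\lambda_t)$.
2. Otherwise, set $v_t=v_{t-2^j}+\hat g_{N_j}(\lambda_t,\lambda_{t-2^j})$.
3. Set $\lambda_{t+1}=\operatorname{Proj}_\Lambda(\lambda_t-\alpha_tv_t)$.

Only $O(J)$ pairs $(\lambda_t,v_t)$ need to be stored. The analysis requires
$$\sum_{j<J}4^jN_j^{-2r}\le1,\qquad N_J^{\,r}\ge n. \tag{1}$$
Level $j<J$ occurs with frequency $2^{-j-1}$. Minimizing the cost under (1) with a Lagrange multiplier leads to the following choice.

**Lemma 1 (Sample sizes).** Let $S=\sum_{j<J}2^{2j(1-r)/(2r+1)}$, and set
$$N_j=\big\lceil S^{1/(2r)}2^{3j/(2r+1)}\big\rceil\quad(j<J),\qquad N_J=\lceil n^{1/r}\rceil .$$
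Then (1) holds, and a block costs $O_r(n\,w_r(n))$, where
$$w_r(n)=\begin{cases}n^{1/r-1},&r<1,\\ (\log_2n)^{3/2},&r=1,\\ 1,&r>1.\end{cases}$$

*Proof.* See Appendix B.1.

Thus for $r>1$ the average number of samples per iteration is bounded independently of the accuracy.

## 4. Theoretical Analyses

### 4.1 Convergence Analysis

Write
$$e_t=v_t-\nabla F(\lambda_t),\qquad x_t=\frac{|\lambda_{t+1}-\lambda_t|^2}{\alpha_t},\qquad y_t=\alpha_t|e_t|^2,\qquad A_T=\sum_{t<T}\alpha_t .$$
We first bound the estimation error by the movement of the iterates.

**Lemma 2 (Error of the estimator).** Suppose that Assumptions 1 and 2 and condition (1) hold, and that the learning rates are deterministic with $0<\alpha_t\le1/(2L)$. Then
$$\sum_{t<T}\mathbb Ey_t\le\frac{A_T\sigma^2}{n^2}+\frac14\sum_{t<T}\mathbb Ex_t .$$

*Proof.* See Appendix B.2.

**Theorem 1 (Weighted average norm of gradient).** Under the hypotheses of Lemma 2, for every $T\ge1$,
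$$\frac1{A_T}\sum_{t<T}\alpha_t\,\mathbb E\,G(\lambda_{t+1})^2\le\frac{40\Delta}{A_T}+\frac{24\sigma^2}{n^2}.$$
Let $\varepsilon\le\min(\sigma,L\Delta/\sigma)$. With $\alpha_t=1/(2L)$ and the sample sizes of Lemma 1, the right side can be made at most $\varepsilon^2$ at total cost
$$O_r\!\Big(\frac{L\Delta}{\varepsilon^2}\,w_r(14\sigma/\varepsilon)\Big).$$

*Proof.* See Appendix B.3.

The dimension enters only through $L,\Delta,\sigma$ and $r$. At $r=1/2$ we recover the SPIDER bound $L\Delta\sigma\varepsilon^{-3}$, and every larger $r$ gives a smaller exponent. Substituting Proposition 1 gives the following.

**Corollary 1.** For $\varepsilon$ as in Theorem 1:

(a) In the setting of Proposition 1(a), every target with Lipschitz gradient has cost $O(\Delta\,\varepsilon^{-3+8/(d+4)})$ if $d\ge5$, and $\tilde O(\Delta\,\varepsilon^{-2})$ if $d\le4$.

(b) In the setting of Proposition 1(b), models with pairwise interactions have cost $O\big(d^{3/2}\Delta\,\varepsilon^{-2}\log^{3/2}(2+d/\varepsilon)\big)$ in every dimension.

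### 4.2 Lower Bound

**Theorem 2 (Optimality).** There is an absolute constant $c>0$ with the following property. Let $r\ge1/2$ and $\varepsilon\le c\min(\sigma,L\Delta/\sigma)$. Suppose a randomized adaptive algorithm accesses $F$ only through calls of total cost at most $B$. Suppose its output satisfies $\mathbb E|\nabla F(\hat\lambda)|^2\le\varepsilon^2$ for every $p$, and every function and estimator obeying Assumptions 1 and 2 on $\mathbb R^p$. Then
$$B\ge c\,\frac{L\Delta}{\varepsilon^2}\max\big\{1,(\sigma/\varepsilon)^{1/r-1}\big\}.$$

*Proof.* See Appendix B.4.

For $r\ne1$, this matches Theorem 1 in $L,\Delta,\sigma$ and $\varepsilon$. The case $r=1/2$ is due to Arjevani et al. (2023), and the noiseless bound to Carmon et al. (2020). We adapt their chain method to the intermediate orders.

### 4.3 Gaussian Families

Theorem 2 concerns general objectives. A Gaussian free energy is analytic even when $V$ is not, and on a bounded parameter set this saves another factor of $1/\varepsilon$.

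In this section $\xi\sim N(0,I)$, and $\Lambda$ is a compact box on which the diagonal of $C$ is positive.

**Lemma 3 (Nearly critical values).** Suppose that $|V(z)-V(0)|\le\beta(1+|z|^2)$. For every $\gamma>0$, the set $\{F(\lambda):\lambda\in\Lambda,\ G(\lambda)\le\gamma\}$ is covered by at most $c\log^\nu(2+1/\gamma)$ intervals of length $\gamma$. Here $\nu$ depends only on $p$, and $c$ only on $d,\beta,\Lambda$.

*Proof.* See Appendix B.5.

**Theorem 3 (Faster convergence for Gaussian families).** Suppose that Assumptions 1 and 2 and the hypothesis of Lemma 3 hold. Run Algorithm 1 with
$$\alpha_t=\alpha=\frac1{2L},\qquad N_j=\big\lceil(J^{(\nu+5)/2}\,2^j)^{1/r}\big\rceil\quad(0\le j\le J).$$
Stop after the first block in which $\sum x_t\le\alpha\sigma^2/n$. With probability at least $1-c/J$, this happens within $cJ^{\nu+1}$ blocks, and the last block satisfies
$$\frac1n\sum_tG(\lambda_{t+1})^2\le\frac{5\sigma^2}{n^2}.$$
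The constant $c$ depends only on $d,\beta,\Lambda,L,\sigma$. In particular, accuracy $\varepsilon^2$ costs $\tilde O(\varepsilon^{-\max(1,1/r)})$, uniformly over these targets.

*Proof.* See Appendix B.6.

For $r\le1$, the whole optimization therefore costs as much as estimating one gradient, up to logarithms. For $r>1/2$, its cost is below the $\varepsilon^{-2}$ of independent sampling.

**Theorem 4 (Minimax rate).** Let $d\ge1$, $s\ge2$ and $\beta\ge2$, and let $(0,I)$ be interior to $\Lambda$. As $B\to\infty$,
$$\inf_{\hat\lambda}\ \sup_{V\in\mathcal V_{s,\beta},\ |\nabla V(0)|\le\beta}\mathbb E\,G(\hat\lambda)^2=\Theta\big(B^{-1-2s/d}\big).$$
The infimum is over randomized adaptive algorithms making at most $B$ evaluations of $(V,\nabla V)$. Moreover, every such algorithm has $G(\hat\lambda)^2\ge cB^{-1-2s/d}$ with probability at least $1/2$ on some target in the class.

*Proof.* See Appendix B.7.

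For $s\le d/2$, Algorithm 1 attains this rate in probability up to logarithms, by Theorem 3 and Proposition 1(a). In fixed dimension it uses $O(B)$ arithmetic operations and stores $O(\log B)$ vectors. The upper bound of Theorem 4 covers all $s$ and has no logarithms, but it stores every evaluation and needs more arithmetic.

## 5. Conclusion

Dyadic recycling lowers the cost of nonconvex VI from $\varepsilon^{-3}$ to $\varepsilon^{-1-1/r}$, until the noiseless exponent 2 is reached. These exponents are optimal under Assumptions 1 and 2. Gaussian families with bounded parameters allow a further gain, down to the minimax rate of a single integral.

Three limitations remain. At $r=1$, Theorems 1 and 2 differ by a factor $\log^{3/2}(\sigma/\varepsilon)$. The constants in Proposition 1(a) and Section 4.3 are not claimed to be polynomial in $d$. Finally, we count full evaluations of the target, so data subsampling is not covered.

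## Appendix A. Integration Rules: Proof of Proposition 1

**(a)** We use the rule of Bakhvalov (1959). Let $\phi$ be a function on an open unit cube whose weak derivatives of order at most $s$ are bounded by $M$. Split the cube into $k^d$ equal cells, with $k=\lfloor N^{1/d}\rfloor$.

On each cell, interpolate $\phi$ at a fixed tensor pattern of $s^d$ interior nodes and integrate the interpolant exactly. Add the cell volume times the residual at an independent uniform point of the cell. The sum over cells is unbiased. The residual is $O(Mk^{-s})$ by Taylor's theorem, so the variance is
$$O(k^d\cdot k^{-2d}M^2k^{-2s})=O(M^2N^{-1-2s/d}). \tag{2}$$

Fix a center $m_0$ and put $\tilde V(z)=V(m_0+z)-V(m_0)-\nabla V(m_0)\cdot z$. Its derivatives of order at most $s$ are bounded by $\beta(1+|z|^2)$, and
$$\nabla F(\lambda)=\big(\nabla V(m_0),-\nabla_C\log\det C\big)+\int\tilde V(z)\,\nabla_\lambda q_{(m-m_0,C)}(z)\,dz. \tag{3}$$

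Substitute $z_i=\tan(\pi u_i)$ with $u\in(-\frac12,\frac12)^d$. The Jacobian and the operators $\partial_{u_i}=\pi(1+z_i^2)\partial_{z_i}$ introduce only polynomial factors, which the Gaussian density dominates. Hence, for $|m-m_0|$ bounded, the new integrand and each of its $\lambda$-derivatives have uniformly bounded $u$-derivatives up to order $s$. In particular, $\nabla^2F$ is bounded.

Taking $m_0=m$ and applying (2) gives $\hat g_N(\lambda)$. If $|\lambda-\lambda'|\le1$, apply (2) to the difference of the two integrands with the same center. Then $M=O(|\lambda-\lambda'|)$. If $|\lambda-\lambda'|>1$, subtract two independent estimates and take $L\ge\sqrt2\,\sigma$.

**(b)** We use orthogonal-array sampling (Owen, 1992). Let $\phi:[0,1]^d\to\mathbb R^p$ be $\ell$-Lipschitz and a sum of functions of at most $k$ coordinates. We claim that $N$ evaluations give an unbiased estimate of $\int\phi$ with variance at most $\ell^2d^3N^{-1-2/k}$.

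If $N<(2d)^k$, plain MC has variance at most $\ell^2d/(12N)$, which suffices.

Otherwise choose a prime $q\in[N^{1/k}/2,N^{1/k}]$, so that $q\ge d$. For each polynomial $P$ of degree less than $k$ over $\mathbb F_q=\{0,\dots,q-1\}$, take the point with coordinates $(P(i)+U_{P,i})/q$, $i=1,\dots,d$. The $U_{P,i}$ are independent and uniform on $[0,1]$.

By Lagrange interpolation, the projection of these $q^k$ points on any $k$ coordinates visits each grid cell exactly once. The average of $\phi$ over them is therefore unbiased. The points are independent, so its variance is at most $q^{-k}\ell^2d/(12q^2)$. Averaging $\lfloor N/q^k\rfloor$ independent copies proves the claim.

Now write $C=\operatorname{diag}(c)$ and $z=m+c\odot\xi$, and let
$$g_\lambda(\xi)=\big(\nabla V(z),\ (\nabla V(z)-\nabla V(m))\odot\xi-1/c\big).$$
This has mean $\nabla F(\lambda)$, is $O(1)$-Lipschitz in $\lambda$, and is a sum of functions of at most $k$ coordinates of $\xi$. Its Jacobian in $\xi$ has the blocks
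$$\nabla^2V(z)C\qquad\text{and}\qquad\operatorname{diag}(\xi)\nabla^2V(z)C+\operatorname{diag}\big(\nabla V(z)-\nabla V(m)\big).$$
Since the $\xi_i$ are bounded, these have operator norm $O(\sqrt d)$ and are $O(1)$-Lipschitz in $\lambda$. After composing with $\Gamma$, apply the claim to $g_\lambda$ with $\ell=O(\sqrt d)$, and to $g_\lambda-g_{\lambda'}$ with $\ell=O(|\lambda-\lambda'|)$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

For $j<J$ we have $4^jN_j^{-2r}\le S^{-1}2^{2j(1-r)/(2r+1)}$, which gives (1). The cost per iteration is
$$\frac{N_J}n+\sum_{j<J}2^{-j-1}N_j\le n^{1/r-1}+2+S^{1+1/(2r)}.$$
Finally, $S=O_r(n^{2(1-r)/(2r+1)})$ for $r<1$, $S=J$ for $r=1$, and $S=O_r(1)$ for $r>1$. ∎

### B.2 Proof of Lemma 2

Let $\zeta_\tau$ be the error of the call made at time $\tau$. These errors are martingale differences. By induction, they and the iterates are square integrable. Unrolling the recursion gives
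$$e_t=\sum_{\tau:\ \tau\le t<\tau+2^{j(\tau)}}\zeta_\tau. \tag{4}$$
The sum has exactly one term of level $J$ and at most one of each lower level.

A term of level $J$ has second moment at most $\sigma^2/n^2$. If $j(\tau)=j<J$, then Assumption 2, Cauchy–Schwarz and $\alpha_u\le1/(2L)$ give
$$\mathbb E\big[|\zeta_\tau|^2\mid\text{past}\big]\le L^2N_j^{-2r}\,\frac{2^j}{2L}\sum_{u=\tau-2^j}^{\tau-1}x_u. \tag{5}$$
This term enters at most $2^j$ of the errors $e_t$, each with weight $\alpha_t\le1/(2L)$. For fixed $j$, the intervals $[\tau-2^j,\tau)$ are disjoint. Orthogonality of the $\zeta_\tau$ therefore yields
$$\sum_{t<T}\mathbb Ey_t\le\frac{A_T\sigma^2}{n^2}+\frac14\Big(\sum_{j<J}4^jN_j^{-2r}\Big)\sum_{t<T}\mathbb Ex_t .$$
Condition (1) completes the proof. ∎

### B.3 Proof of Theorem 1

Let $\delta_t=\lambda_{t+1}-\lambda_t$. The projection satisfies $-v_t-\delta_t/\alpha_t\in\mathcal N_\Lambda(\lambda_{t+1})$, and hence $\langle v_t,\delta_t\rangle\le-x_t$. By smoothness,
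$$F(\lambda_{t+1})-F(\lambda_t)\le-x_t+\sqrt{x_ty_t}+\tfrac14x_t\le-\tfrac14x_t+\tfrac12y_t. \tag{6}$$
The same inclusion gives $G(\lambda_{t+1})\le|e_t|+\frac32|\delta_t|/\alpha_t$. By Cauchy–Schwarz,
$$\alpha_tG(\lambda_{t+1})^2\le4(x_t+y_t). \tag{7}$$
Both inequalities hold pathwise, for any estimator $v_t$.

Let $X=\sum_{t<T}\mathbb Ex_t$, $Y=\sum_{t<T}\mathbb Ey_t$ and $b=A_T\sigma^2/n^2$. Summing (6) gives $X\le4\Delta+2Y$, and Lemma 2 gives $Y\le b+X/4$. Thus $X\le8\Delta+4b$ and $Y\le2\Delta+2b$. Summing (7) proves the first claim.

For the cost, choose a power of two $n\in[7\sigma/\varepsilon,14\sigma/\varepsilon)$. Let $T$ be the least multiple of $n$ that is at least $160L\Delta/\varepsilon^2$. The bound is then at most $\varepsilon^2$, and $T\le174L\Delta/\varepsilon^2$. Apply Lemma 1. ∎

### B.4 Proof of Theorem 2

**The function.** Let $z=(z_1,\dots,z_K)\in(\mathbb R^M)^K$. Draw $u_1,\dots,u_K$ independently and uniformly from the $M$ positive coordinate vectors of length 5. Let $h(z_i)=\sqrt{1+|z_i|^2}$. Fix a smooth nonincreasing $\psi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Set $\Psi_0=1$ and
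$$\Psi_i=\psi(|z_i-u_i|),\qquad\chi_i=\psi(|z_i-u_i|-1),\qquad H_i=h(z_i-u_i)-h(z_i)-5\in[-10,0].$$
Define
$$b_i=\Psi_{i-1}H_i,\qquad f=\sum_{i=1}^K\big(h(z_i)+b_i\big),\qquad W=\sum_{i=1}^K\Big(1-\max_{l\ge i}\chi_l\Big)\nabla b_i .$$

We have $f(0)-\inf f\le10K$. Each $b_i$ involves at most two consecutive blocks, and its first two derivatives are bounded by absolute constants. So $\nabla f$ is Lipschitz with an absolute constant.

If $i\ge2$ and $\nabla b_i\ne0$, then $\chi_{i-1}=1$, which cancels all earlier terms of $W$. Thus at most one term of $W$ is nonzero at any point. Each term is bounded and Lipschitz. Hence one absolute constant $C_0\ge1$ bounds $|W|$ and the Lipschitz constants of $W$ and $\nabla f$.

Suppose $|z_K-u_K|>1$, and let $i$ be the first index with $|z_i-u_i|>1$. Then $\Psi_{i-1}=1$. With $H_{K+1}=0$,
$$\nabla_{z_i}f=\nabla h(z_i-u_i)+\psi'(|z_i-u_i|)\,H_{i+1}\,\frac{z_i-u_i}{|z_i-u_i|}.$$
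Both terms are nonnegative multiples of $z_i-u_i$. Therefore
$$|z_K-u_K|>1\quad\Longrightarrow\quad|\nabla f(z)|>1/\sqrt2. \tag{8}$$

**The estimator.** Put
$$\rho=\frac\sigma L,\qquad \bar N=\Big(\frac{\sigma}{2C_0\varepsilon}\Big)^{1/r},\qquad K=\Big\lfloor\frac{L\Delta}{20\sigma\varepsilon}\Big\rfloor .$$
For small $c$ we have $\bar N\ge1$ and $K\ge1$. Then $F(\lambda)=2\varepsilon\rho f(\lambda/\rho)$ satisfies Assumption 1 with $\lambda_0=0$.

A call of cost $N$ draws $Z\sim\mathrm{Bernoulli}(\pi_N)$, where $\pi_N=\min\{1,(N/\bar N)^{2r}\}$. It returns
$$2\varepsilon\big[\nabla f+(Z/\pi_N-1)W\big](\lambda/\rho),$$
or the difference of this expression at two points. Since $\mathbb E(Z/\pi_N-1)^2\le(\bar N/N)^{2r}$, Assumption 2 holds.

Call the event $Z=1$ a success. Since $2r\ge1$, we have $\pi_N\le N/\bar N$. If $B\le K\bar N/4$, Markov's inequality shows that $K$ or more successes occur with probability at most $1/4$.

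**What the algorithm learns.** Consider a modified run. After $i$ successes, the next call is answered with $\Psi_l$ and $\chi_l$ replaced by zero for all $l>i$. The answer then depends only on $u_1,\dots,u_{i+1}$. If $Z=0$, it is computed from
$$\nabla\sum_{l\le K}h(z_l)+\sum_{l\le i}\Big(\max_{l\le l'\le i}\chi_{l'}\Big)\nabla b_l ,$$
which depends only on $u_1,\dots,u_i$. So in the modified run, after $i$ successes, the vectors $u_l$ with $l>i$ are conditionally uniform.

A ball of radius 3 contains at most one possible value of $u_l$. There are at most $2B+1$ query and output points $z=\lambda/\rho$. Except with probability $(2B+1)K/M$, each of them satisfies $|z_l-u_l|>3$ for every $l$ above the current number of successes. On this event the modified and true runs coincide.

Take $M\ge4(2B+1)K$. If $B\le K\bar N/4$, then (8) gives $|\nabla F(\hat\lambda)|^2>2\varepsilon^2$ with probability at least $1/2$. Some fixed choice of the $u_i$ then has $\mathbb E|\nabla F(\hat\lambda)|^2>\varepsilon^2$. Hence
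$$B>K\bar N/4\ge cL\Delta\varepsilon^{-2}(\sigma/\varepsilon)^{1/r-1}.$$
Repeating the construction with the smaller noise level $2C_0\varepsilon$ in place of $\sigma$ gives $B\ge cL\Delta\varepsilon^{-2}$. ∎

### B.5 Proof of Lemma 3

We follow the quantitative Sard argument of Yomdin (1983), with polynomials of logarithmic degree as in Donaldson (1996). It uses the following case of the Yomdin–Gromov algebraic lemma; see Binyamini and Novikov (2019) for the polynomial dependence on the degree.

> Let $Q$ be a polynomial of degree at most $k$, where $k\ge1$. The part of a box in $[0,1]^p$ on which $Q\le0$ is a union of at most $c_pk^\nu$ images of $C^1$ maps. Each map is defined on an open unit cube of dimension at most $p$ and has partial derivatives bounded by 1. The constants $c_p$ and $\nu$ depend only on $p$.

Subtracting a constant, assume $V(0)=0$. On a fixed complex neighborhood of $\Lambda$, the density $q_\lambda(z)$ is holomorphic in $\lambda$ and bounded by $c'e^{-|z|^2/c'}$. Hence $F$ is holomorphic there, with a bound depending only on $d,\beta,\Lambda$. In particular, the claim is immediate for $\gamma\ge1/2$.

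Let $\gamma<1/2$. On the relative interior of a face of $\Lambda$, including $\Lambda$ itself, the gradient of $F$ along that face has norm at most $G$. Cover each face by a bounded number of small boxes. By Cauchy's estimates, on each box a Taylor polynomial $P$ of degree $O(\log(1/\gamma))$ approximates $F$ and its gradient along the face within $\gamma$.

The points with $G\le\gamma$ in the relative interior of the face then lie in $\{|\nabla P|^2\le4\gamma^2\}$. The algebraic lemma writes this set as a union of $O(\log^\nu(1/\gamma))$ images. By the chain rule, $P$ varies by $O(\gamma)$ on each image, and so does $F$. Summing over boxes and faces proves the lemma. ∎

### B.6 Proof of Theorem 3

Fix a block, condition on its past, and number its iterations $0,\dots,n-1$. Put
$$X_\tau=\sum_{u<\tau}x_u,\qquad X=X_n,\qquad Y=\sum_{t<n}y_t,\qquad b=\frac{\alpha\sigma^2}n .$$
Call the block *good* if $Y\le(X+b)/8$.

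**Most blocks are good.** By (4) and Cauchy–Schwarz,
$$Y\le(J+1)\sum_\tau\alpha\,2^{j(\tau)}|\zeta_\tau|^2 .$$
The summand with $\tau=0$ has mean at most $J^{-\nu-5}b$. By (5), a summand of level $j<J$ has conditional mean at most $J^{-\nu-5}(X_\tau-X_{\tau-2^j})$.

The quantity $X_\tau$ is known before call $\tau$ and is at most $X$. Moreover,
$$\frac{X_\tau-X_{\tau-2^j}}{X_\tau+b}\le\log\frac{X_\tau+b}{X_{\tau-2^j}+b}.$$
For each level, these logarithms sum to at most $\log(1+X/b)$. This is $O(J)$ because $X\le n\operatorname{diam}(\Lambda)^2/\alpha$. Consequently,
$$\mathbb E\frac Y{X+b}=O(J^3\cdot J^{-\nu-5}).$$
By Markov's inequality, the block fails to be good with probability $O(J^{-\nu-2})$.

If a good block triggers the stopping rule $X\le b$, then $Y\le b/4$. By (7), its average of $G^2$ is at most $5b/(\alpha n)=5\sigma^2/n^2$.

**Few good blocks precede stopping.** A good block with $X>b$ has $Y\le X/4$. By (6), it decreases $F$ by some $D\ge X/8>b/8$. Let $I$ be the interval of length $D$ between its initial and final values of $F$.

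By (7), some iterate produced in this block has $G^2\le5X/(\alpha n)\le40D/(\alpha n)$. Applying (6) before and after that iterate shows that its value of $F$ lies within $Y/2\le D$ of $I$.

Now consider a sequence of consecutive good blocks, all with $X>b$. Their intervals $I$ have disjoint interiors. Fix $D_0\ge b/8$ and put $\gamma=\sqrt{80D_0/(\alpha n)}$. Then
$$\gamma\ge\frac\sigma n,\qquad\frac\gamma{D_0}\le\frac{26}{\alpha\sigma}.$$
Every interval with $D\in[D_0,2D_0]$ lies entirely within distance $4D_0$ of $F(\{G\le\gamma\})$. By Lemma 3, this neighborhood has measure $O(J^\nu)(\gamma+8D_0)=O(J^\nu D_0)$. So there are $O(J^\nu)$ such intervals.

Since $F$ has uniformly bounded range, only $O(J)$ dyadic values of $D_0$ are needed. The sequence therefore has at most $K=O(J^{\nu+1})$ blocks.

The first $K+1$ blocks are all good with probability $1-O(1/J)$, and then one of them triggers the stopping rule. A block costs $J^{O(1)}n^{\max(1,1/r)}$. Choosing $n$ of order $\sigma/\varepsilon$ completes the proof. ∎

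### B.7 Proof of Theorem 4

**Upper bound.** Treat (3) as a parametric integral, in the sense of Heinrich (2001). Take $m_0=0$ and use one set of integration points for every $\lambda\in\Lambda$, with at most $B$ evaluations in total. Let $E(\lambda)$ be the resulting gradient error.

Each $\lambda$-derivative of $E$ is the error of the same rule for the differentiated integrand. By (2), it has second moment $O(B^{-1-2s/d})$, uniformly on $\Lambda$. The Sobolev embedding $H^p(\Lambda)\subset C(\Lambda)$ gives
$$\mathbb E\sup_\Lambda|E|^2=O(B^{-1-2s/d}).$$

Run $T$ projected steps with this estimate and $\alpha=1/(2L)$. No further evaluations are needed. By (6) and (7),
$$\frac1T\sum_{t<T}G(\lambda_{t+1})^2\le\frac{16\Delta}{\alpha T}+12\sup_\Lambda|E|^2 .$$
Both $L$ and $\Delta$ are bounded over the class. Take $T\ge B^{1+2s/d}$ and return a uniformly chosen iterate among $\lambda_1,\dots,\lambda_T$.

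**Lower bound.** We adapt Bakhvalov's bump construction. Let $k=\lceil(2B)^{1/d}\rceil$, and split $[1,2]^d$ into $k^d$ cells with lower corners $z_i$. Fix a nonzero smooth $\psi\ge0$, compactly supported in $(0,1)^d$, whose derivatives up to order $s$ have norm at most 1. For independent uniform signs $\theta_i$, let
$$V_\theta(z)=\tfrac12|z|^2+k^{-s}\sum_i\theta_i\,\psi\big(k(z-z_i)\big).$$
Every $V_\theta$ belongs to the class.

Without the bumps, the free energy is $\frac12|\lambda|^2-\sum_i\log C_{ii}$. It is 1-strongly convex with minimizer $\lambda^\circ=(0,I)$. The bumps change its gradient by at most $\sqrt{1+d}/k$. Hence
$$G(\lambda)\ge|\lambda-\lambda^\circ|-\sqrt{1+d}/k .$$

At $\lambda^\circ$ we have $\partial_{m_1}q_\lambda(z)=z_1q_\lambda(z)$. So there is a fixed neighborhood $\mathcal U$ of $\lambda^\circ$, interior to $\Lambda$, on which $\partial_{m_1}q_\lambda(z)$ is bounded below by a positive constant for $z\in[1,2]^d$. For large $k$ and small $\varepsilon$, the inequality $G(\lambda)\le\varepsilon$ forces $\lambda\in\mathcal U$. On $\mathcal U$,
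$$G(\lambda)\ge|\partial_{m_1}F(\lambda)|=\Big|m_1+\sum_i\theta_ia_i(\lambda)\Big|,\qquad a_i(\lambda)\ge a:=c_1k^{-s-d},$$
where the $a_i$ do not depend on $\theta$.

Condition on the algorithm's randomness and on the signs of all cells that it queried. This fixes $\hat\lambda$ and leaves $R\ge k^d/2$ independent uniform signs.

The Littlewood–Offord inequality of Erdős (1945) states that a sum of $R$ such signs, with coefficients at least $a$, lies in any half-open interval of length $2a$ with probability at most $2^{-R}\binom R{\lfloor R/2\rfloor}\le R^{-1/2}$. Therefore
$$\mathbb P\big(G(\hat\lambda)\le\varepsilon\big)\le(1+\varepsilon/a)\,(k^d/2)^{-1/2}.$$
For $\varepsilon=\frac14c_1k^{-s-d/2}$ and large $B$, this is at most $1/2$. By averaging, the same holds for some fixed $\theta$. Since $\varepsilon^2$ is of order $B^{-1-2s/d}$, both lower bounds follow. ∎

## References

- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
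- Arora, Bassily, González, Guzmán, Menart and Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Asi, Feldman, Koren and Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Bakhvalov (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*.
- Binyamini and Novikov (2019). Complex cellular structures. *Ann. of Math.*
- Buchholz, Wenzel and Mandt (2018). Quasi-Monte Carlo variational inference. *ICML*.
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cutkosky and Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Domke, Garrigos and Gower (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
- Donaldson (1996). Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.*
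- Erdős (1945). On a lemma of Littlewood and Offord. *Bull. AMS*.
- Fang, Li, Lin and Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Fatkhullin, Etesami, He and Kiyavash (2022). Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*.
- Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- Fujisawa and Sato (2021). Multilevel Monte Carlo variational inference. *JMLR* 22(278).
- Giles and Waterhouse (2009). Multilevel quasi-Monte Carlo path simulation. In *Advanced Financial Modelling*.
- Guth and Van Barel (2021). Multilevel quasi-Monte Carlo for optimization under uncertainty. arXiv:2109.14367.
- Heinrich (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*.
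- Kim, Fu, Ma, Gardner and Campbell (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
- Liu and Owen (2021). Quasi-Monte Carlo quasi-Newton in variational Bayes. *JMLR*.
- Nguyen, Liu, Scheinberg and Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Owen (1992). Orthogonal arrays for computer experiments, integration and visualization. *Statist. Sinica*.
- Pham, Nguyen, Phan and Tran-Dinh (2020). ProxSARAH: an efficient algorithmic framework for stochastic composite nonconvex optimization. *JMLR*.
- Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*
- Zhou, Xu and Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
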